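\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\h}{\mathscr H}
\newcommand{\T}{\mathcal T}
\newcommand{\PP}{\mathcal P}
\newcommand{\id}{\mathfrak I}
\newcommand{\Dl}{\underline{\Delta}_n}
\newcommand{\Du}{\overline{\Delta}_n}
\newcommand{\Da}{\widetilde{\Delta}_n}
\newcommand{\bu}{\mathbf u}
\newcommand{\one}{\mathbf 1}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\begin{document}

\title{Near-Minimax Estimation of the Le Cam Distance under a Source Condition, for Every Bounded Continuous Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
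\maketitle

\begin{abstract}
Spectral regularized kernel tests decide whether two distributions on a general domain are equal. We ask how accurately the distance between them can be measured in the same model: two samples of comparable size $n$, a bounded continuous kernel, a source condition of order $\theta$ on the likelihood ratio, and an unknown pooled distribution. First, for every such nonconstant kernel and every $\theta>0$, with the pooled distribution unrestricted, we determine the minimax rates for estimating the Le Cam distance and its square, up to logarithmic factors. They are given by one formula in the worst-case eigenvalues of the kernel. Second, we locate the threshold for root-$n$ estimation of the squared distance exactly. It is $\theta=1/(2\beta+2)$ when the worst-case eigenvalues are of order $k^{-\beta}$, $\beta>1$, as for Mat\'ern kernels on a cube. It is $\theta=\min\{1/4,1/(2\beta)\}$, in the worst case over kernels, when this decay is assumed only under the pooled distribution. Third, if the likelihood ratio is bounded above and below, every smooth $f$-divergence with $f''(1)>0$ has the same polynomial rate as the squared distance. We also give an estimator of the distance that needs no knowledge of $\theta$ or $\beta$. It yields a finite-sample valid test of approximate equality whose separation is optimal up to logarithms at the hardest tolerance.
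\end{abstract}

\section{Introduction}\label{sec:intro}
Let $(X_i)_{i=1}^N$ and $(Y_j)_{j=1}^M$ be independent i.i.d.\ samples from distributions $P$ and $Q$ on a space $\X$, with $N\asymp M=:n$. A two-sample test reports whether $P\ne Q$. When a simulator is compared with data, or one population with another, exact equality is seldom plausible, and one wants to know how far apart $P$ and $Q$ are.

On general domains, the standard answer is the maximum mean discrepancy \citep{Gretton}. It can be estimated at the optimal rate $n^{-1/2}$ \citep{Tolstikhin}, but its value depends on the kernel $K$. \citet{HSL} showed that kernel tests can be analyzed in a distance that does not. With $R=\frac{P+Q}2$ and $u=\frac{dP}{dR}-1$, they use the \emph{Le Cam distance} $\rho$, defined by
\[
\rho^2(P,Q)=\int u^2\,dR=\frac12\int\frac{(dP-dQ)^2}{d(P+Q)} .
\]
It is within a factor $\sqrt2$ of the Hellinger distance, and $2\rho^2$ is the triangular discrimination. The kernel enters only through the \emph{source condition} $u\in\mathrm{Ran}(\T^\theta)$, where $\T$ is the centered integral operator of $K$ on $L^2(R)$. If the eigenvalues of $\T$ are $O(j^{-\beta})$, their test detects $\rho^2$ of order
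\begin{equation}\label{eq:HSL}
n^{-\frac{4\theta\beta}{4\theta\beta+1}}\ \ \text{if }\theta>\tfrac12-\tfrac1{4\beta},\qquad (\log n/n)^{2\theta}\ \ \text{otherwise},
\end{equation}
with no condition on the eigenfunctions. In this generality they show optimality for $\theta\ge\frac12$. Later work on these statistics \citep{Mukherjee,Lacroix,HS} also concerns the hypothesis $P=Q$. Our goal is to find how well $\rho$ and other divergences can be \emph{estimated} in this model.

We first fix the minimax framework. For a functional $\Psi(P,Q)$ and a class $\PP$ of pairs, let
\[
r_n(\Psi;\PP)=\inf\Big\{r:\ \text{some estimator }\hat\Psi\text{ has }\sup_{(P,Q)\in\PP}\mathbb P\{|\hat\Psi-\Psi|>r\}\le\tfrac14\Big\}.
\]
Besides $\rho$ and $\rho^2$ we consider $D_\varphi=\int\varphi(u)\,dR$. The $f$-divergence is the case $\varphi(t)=(1-t)f(\frac{1+t}{1-t})$. A companion problem is \emph{tolerant testing}, in which the null hypothesis is $\rho\le\rho_0$.

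In this language, earlier results are of two kinds. If both densities on $[0,1]^p$ have smoothness $s$, regular integral functionals can be estimated at the rate $n^{-1/2}$ when $s>p/4$ and not when $s<p/4$ \citep{BickelRitov,BirgeMassart,Krishnamurthy}. For a Sobolev kernel and uniform $R$, this threshold corresponds to $\theta=\frac1{4\beta}$. If only the likelihood ratio is modelled, root-$n$ rates are known when it lies in a class of small entropy or in the reproducing kernel Hilbert space (RKHS) itself \citep{NWJ,Yamada}. The latter corresponds to $\theta\ge\frac12$. \citet{Ribero} build tests from kernel estimates of $f$-divergences. Estimating $\rho^2$ is also related to estimating explained variance under an unknown design, studied for series estimators by \citet{NeweyRobins} and for linear models by \citet{KongValiant}. We know of no earlier minimax rates for these divergences under a source condition with unknown $R$.

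We show that there are two obstacles. The first is familiar from testing: a signal spread over $k$ eigenfunctions is lost in noise of size $\sqrt k/n$. The second comes from not knowing $R$. If $R$ has $k$ atoms of mass about $1/n$ that the kernel can tell apart, their contribution to $\rho^2$, of order $k/n$, cannot be measured. Up to logarithms, there is no other obstacle for any kernel.

\subsection*{Contributions}
Throughout, the kernel is bounded, continuous and nonconstant, the sample sizes are comparable, and $\|\T^{-\theta}u\|_{L^2(R)}$ is bounded by a constant.

\noindent\emph{(i)} Let $\Lambda_k$ be the supremum over all $R$ of the $k$th eigenvalue of $\T$, and put
\begin{equation}\label{eq:Delta}
\Delta_n=\max_{1\le k\le n}\ \max\left\{\frac{\sqrt k}{n}\wedge\Lambda_k^{2\theta},\ \ \frac kn\wedge\Big(\frac{k\Lambda_k}{n}\Big)^{2\theta}\right\}.
\end{equation}
Theorem~\ref{thm:every} shows that, with $R$ unrestricted, the minimax rate is $\sqrt{\Delta_n}$ for $\rho$ and $n^{-1/2}+\Delta_n$ for $\rho^2$, up to logarithmic factors. Both the upper and the lower bound hold for each kernel separately and for all $\theta>0$.

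\noindent\emph{(ii)} Theorems~\ref{thm:poly} and~\ref{thm:class} sharpen this under polynomial decay with exponent $\beta>1$. If $\Lambda_k\asymp k^{-\beta}$, the rate has an elbow at $\theta=\frac14$, whatever $\beta$ is. If the decay is assumed only under $R$, as in \citet{HSL}, the worst case over kernels has three regimes. In the middle one, the second rate in \eqref{eq:HSL} is, up to logarithms, the squared minimax rate for estimating $\rho$. Corollary~\ref{cor:rootn} gives the exact root-$n$ thresholds. Both exceed $\frac1{4\beta}$.

\noindent\emph{(iii)} Theorem~\ref{thm:smooth} extends the rates for $\rho^2$ to all smooth $f$-divergences with $f''(1)>0$, when the likelihood ratio is bounded above and below. The nonparametric term of the upper bound loses a factor $n^\delta$, with $\delta>0$ arbitrary.

\noindent\emph{(iv)} Section~\ref{sec:est} constructs the estimators. The estimator of $\rho^2$ is a quadratic form in the sample labels whose bias is never positive. This leads to adaptation and to a tolerant test whose level is valid for all $P$ and $Q$ (Theorem~\ref{thm:adapt}).

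Several of our tools come from elsewhere. Deleting high-leverage points, with a volume argument to count them, follows \citet{Dunagan}. Our correction of the diagonal is the Hadamard-square device of \citet{Hartley} and \citet{Cattaneo}. Adaptation by a penalized maximum is due to \citet{LaurentMassart}. Debiasing with independent fits is used by \citet{NeweyRobins} and \citet{Koltchinskii}. The lower bounds combine random signs \citep{Ingster,Paninski} and Poisson moment matching \citep{Valiant,WuYang} with restricted invertibility \citep{Spielman}.

\section{Definitions \& Notation}
We write $\h$ for the RKHS of $K$ and $k_x=K(\cdot,x)$. The centered inclusion is $\id:\h\to L^2(R)$, $f\mapsto f-\int f\,dR$. Then $\T=\id\id^*$, and $\Sigma=\id^*\id$ is the covariance operator of $k_Z$ for $Z\sim R$. The two operators have the same nonzero eigenvalues $\lambda_1(R)\ge\lambda_2(R)\ge\cdots$. We pad this sequence with zeros if it is finite, and set $\Lambda_k=\sup_R\lambda_k(R)$. For fixed $L,A>0$, define
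\begin{align*}
\PP_\theta&=\{(P,Q):u=\T^\theta g\text{ for some }g\text{ with }\|g\|_{L^2(R)}\le L\},\\
\PP_{\theta,\beta}&=\{(P,Q)\in\PP_\theta:\lambda_j(R)\le Aj^{-\beta}\text{ for all }j\}.
\end{align*}
Note that $|u|\le1$ and $\int u\,dR=0$.

For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm and $\circ$ the entrywise product. We put $[n]=\{1,\dots,n\}$ and $a\wedge b=\min\{a,b\}$. The constants $c,C$ and those in $\lesssim$ and $\asymp$ may depend on $K$ and on the fixed parameters of a statement. They never depend on $n,P,Q$ or on the tuning parameters $\lambda,\eta$.

\section{Minimax rates}\label{sec:rates}
The following assumptions are in force throughout.

\noindent$(A_0)$ $\X$ is a second countable space with its Borel $\sigma$-algebra. The kernel $K$ is continuous and nonconstant, and $\sup_xK(x,x)\le\kappa$.

\noindent$(B)$ $n=M\le N\le c_0n$ for a constant $c_0$.

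Under $(A_0)$ we have $\Lambda_1>0$. Also $k\Lambda_k\le\kappa$, since $\mathrm{Tr}(\Sigma)\le\kappa$. Each of the next three theorems specifies a class $\PP$ and sequences $\Dl,\Du$ such that, for all large $n$,
\begin{equation}\label{eq:main}
\Dl\lesssim r_n^2(\rho;\PP)\lesssim\Du,\qquad n^{-1/2}+\Dl\lesssim r_n(\rho^2;\PP)\lesssim n^{-1/2}+\Du .
\end{equation}
We refer to these as the first, second and third \emph{settings}.

\begin{theorem}[Minimax rate--Every kernel]\label{thm:every}
Let $\theta>0$ and let $\Delta_n$ be as in \eqref{eq:Delta}. Then \eqref{eq:main} holds with $\PP=\PP_\theta$, $\Dl=\Delta_n/\log n$ and $\Du=\Delta_n\log n$.
\end{theorem}

Under polynomial decay the logarithm disappears from the upper bound. Write $\gamma_0=\frac{4\theta\beta}{4\theta\beta+1}$ for the first exponent in \eqref{eq:HSL}.

\begin{theorem}[Minimax rate--Polynomial decay for the kernel]\label{thm:poly}
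Suppose $\Lambda_k\asymp k^{-\beta}$ with $\beta>1$, and let
\[
\gamma=\begin{cases}\gamma_0,&\theta\ge\frac14,\\[2pt]
\frac{2\theta\beta}{2\theta\beta+1-2\theta},&0<\theta<\frac14.\end{cases}
\]
Then \eqref{eq:main} holds with $\PP=\PP_\theta$ and $\Du=n^{-\gamma}$. One can take $\Dl=n^{-\gamma}$ in the first case and $\Dl=(n\log n)^{-\gamma}$ in the second.
\end{theorem}

\begin{theorem}[Minimax rate--Polynomial decay under $R$]\label{thm:class}
Let $\beta>1$, $\PP=\PP_{\theta,\beta}$ and
\[
\gamma=\begin{cases}\gamma_0,&\theta\ge\frac12-\frac1{4\beta},\\[2pt]
2\theta,&\frac12-\frac1{2\beta}\le\theta<\frac12-\frac1{4\beta},\\[2pt]
\frac{2\theta\beta}{2\theta\beta+1},&0<\theta<\frac12-\frac1{2\beta}.\end{cases}
\]
The upper bounds in \eqref{eq:main} hold for every kernel, with $\Du=n^{-\gamma}$. The lower bounds hold for the linear kernel on the unit ball of $\ell^2$, with $\Dl=n^{-\gamma}$ in the first case and $\Dl=(n\log n)^{-\gamma}$ in the other two.
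\end{theorem}

From now on, lower bounds in the third setting refer to this linear kernel.

\begin{corollary}[Root-$n$ thresholds]\label{cor:rootn}
Let $\beta>1$.

\noindent(i) If $\Lambda_k\asymp k^{-\beta}$, then $r_n(\rho^2;\PP_\theta)=O(n^{-1/2})$ if and only if $\theta\ge\frac1{2\beta+2}$.

\noindent(ii) $r_n(\rho^2;\PP_{\theta,\beta})=O(n^{-1/2})$ holds for every kernel if and only if $\theta\ge\min\{\frac14,\frac1{2\beta}\}$.
\end{corollary}

The exponents are not special to the quadratic functional.

\begin{theorem}[Smooth divergences]\label{thm:smooth}
Let $\varphi\in C^\infty(-1,1)$ with $\varphi''(0)>0$, and let $0<\tau<1$. In any of the three settings, let $\PP^\tau$ consist of the pairs in $\PP$ with $|u|\le\tau$. Then, for every $\delta>0$ and all large $n$,
\[
n^{-1/2}+\Dl\lesssim r_n(D_\varphi;\PP^\tau)\lesssim n^{-1/2}+n^\delta\,\Du .
\]
\end{theorem}

\begin{remark}
(i) Since $\varphi''(0)=4f''(1)$, Theorem~\ref{thm:smooth} covers the Kullback--Leibler, Jensen--Shannon, squared Hellinger and $\chi^2$ divergences. Over $\PP^\tau$ they are root-$n$ estimable strictly above the thresholds of Corollary~\ref{cor:rootn}, and not below them.

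\noindent(ii) Theorem~\ref{thm:poly} applies with $\beta=2s/p$ when $\h$ is the Sobolev space $H^s([0,1]^p)$ with $s>p/2$, as for Mat\'ern and Laplace kernels. The upper bound on $\Lambda_k$ follows from the sup-norm entropy estimate of \citet{Birman}, because singular values of Hilbert space operators are at most twice their entropy numbers. The uniform distribution gives the lower bound.

\noindent(iii) In the first case of Theorems~\ref{thm:poly} and~\ref{thm:class} the bounds match up to constants, and our lower bound already holds for testing $P=Q$. There, estimating $\rho$ is no harder than detecting that it is nonzero. In the other cases the lower bound uses $\rho>0$ under both hypotheses, so it does not exclude faster rates for testing $P=Q$.
\end{remark}

\section{Trimmed spectral estimator}\label{sec:est}
As in \citet{HSL}, we use coin flips to obtain a sample from $R$. Let $\sigma_1,\dots,\sigma_n$ be independent fair signs. Put $Z_i=X_i$ if $\sigma_i=1$ and $Z_i=Y_i$ otherwise. The pairs $(Z_i,\sigma_i)$ are i.i.d., with $Z_i\sim R$ and $\E[\sigma_i\mid Z_i]=u(Z_i)=:u_i$. Write $\bu=(u_i)_{i\le n}$ and $\xi=\sigma-\bu$. Given the $Z_i$, the $\xi_i$ are independent and centered, and each takes values in an interval of length $2$.

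\subsection{The statistic}
For a nonempty $S\subseteq[n]$, let $v_i=k_{Z_i}-|S|^{-1}\sum_{j\in S}k_{Z_j}$, and let $\bar K_S=[\langle v_i,v_j\rangle_\h]_{i,j\in S}$ be the centered Gram matrix. Fix $\lambda>0$ and $\eta\in[2/n,1/12]$. The \emph{leverage} of $i\in S$ is
\[
h_i(S)=[\bar K_S(\bar K_S+n\lambda I)^{-1}]_{ii}.
\]
The following three steps use only the points $Z_i$, and not the labels.

\noindent\emph{Step 1 (trimming).} Start with $S=[n]$. While some $h_i(S)$ exceeds $\eta$, delete the smallest such index and recompute the leverages. If fewer than $n/2$ indices remain at the end, set $S=\emptyset$.

\noindent\emph{Step 2 (spectral cutoff).} Let $\Pi$ be the orthogonal projection of $\R^S$ onto the span of $\one$ and the eigenvectors of $\bar K_S$ with eigenvalue above $n\lambda$. Put $\Pi^\perp=I-\Pi$. Since $1\{t>a\}\le2t/(t+a)$,
\begin{equation}\label{eq:lev}
\Pi_{ii}\le|S|^{-1}+2h_i(S)\le3\eta\le\tfrac14 .
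\end{equation}

\noindent\emph{Step 3 (removing the diagonal).} Solve $(\Pi^\perp\circ\Pi^\perp)\nu=(\Pi_{ii})_{i\in S}$, which is possible by Lemma~\ref{lem:weights}. Put
\[
W=\Pi-\Pi^\perp\mathrm{diag}(\nu)\Pi^\perp,\qquad \hat\rho^2_\lambda=\frac1n\,\sigma^\top W\sigma,
\]
where $W$ is extended by zeros to an $n\times n$ matrix.

Three quantities govern the error:
\[
m=n-|S|,\qquad d=\mathrm{rank}(\Pi)-1,\qquad b=\|\Pi^\perp\bu_S\|^2 .
\]
If $S=\emptyset$, we set $W=0$ and $d=b=0$.

The matrix $W$ has zero diagonal. Erasing the diagonal of $\Pi$, as in a $U$-statistic, would add the bias $n^{-1}\sum_i\Pi_{ii}u_i^2$. This vanishes when $P=Q$ but can be of order $d/n$ otherwise. Step 3 costs only $O(b/n)$. Step 1 makes Step 3 possible for every $\lambda$, including values far below $1/n$.

\subsection{Oracle inequality}
In this subsection and the next, $\eta=1/12$ and $n\ge24$. We compare $\hat\rho_\lambda^2$ with the unobservable average $U_n=n^{-1}\sum_i(2\sigma_iu_i-u_i^2)$, for which
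\begin{equation}\label{eq:U}
\E U_n=\rho^2,\qquad n\,\mathrm{Var}(U_n)=4\rho^2-3\int u^4\,dR-\rho^4\le4\rho^2 .
\end{equation}

\begin{theorem}[Oracle inequality]\label{thm:oracle}
There is an absolute constant $C_0$ such that the following holds with $\mathrm{pen}_\lambda(t)=C_0(\sqrt{(1+d)t}+t)/n$. For all $P,Q$ and all $\lambda,t>0$, with probability at least $1-4e^{-t}$,
\[
-\frac{4(b+m)}n-\mathrm{pen}_\lambda(t)\le\hat\rho^2_\lambda-U_n\le\mathrm{pen}_\lambda(t).
\]
\end{theorem}

\begin{corollary}[Asymptotic normality]\label{cor:clt}
Fix any kernel and any $(P,Q)\in\PP_\theta$ with $\theta>\frac14$. If $\lambda=48\kappa/n$, then $\sqrt n(\hat\rho_\lambda^2-\rho^2)$ converges in distribution to $\mathcal N(0,\,4\rho^2-3\int u^4dR-\rho^4)$.
\end{corollary}

\subsection{Adaptation and tolerant testing}
The upper bound in Theorem~\ref{thm:oracle} is observable, so we can maximize over $\lambda$. For $0<\alpha<1$, let $\lambda^{(j)}=2^{-j}\kappa$, $t_j=\log(16(j+1)^2/\alpha)$ and
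\[
\tilde\rho^2=\max_{0\le j\le n}\big\{\hat\rho^2_{\lambda^{(j)}}-\mathrm{pen}_{\lambda^{(j)}}(t_j)\big\}.
\]
We reject $H_0:\rho\le\rho_0$ when $\tilde\rho^2>\rho_0^2+\rho_0\sqrt{8/(\alpha n)}$. Put $\Da=\Delta_n\log n$ in the first setting, and $\Da=n^{-\gamma}+(\sqrt{\log\log n}/n)^{\gamma_0}$ in the other two.

\begin{theorem}[Adaptation and tolerant testing]\label{thm:adapt}
(i) For every $\rho_0\ge0$ and all $P,Q$ with $\rho\le\rho_0$, the test rejects with probability at most $\alpha$.

\noindent(ii) In each setting there is a constant $C$ such that, for large $n$ and all $(P,Q)\in\PP$,
\[
\mathbb P\big\{|\tilde\rho^2-\rho^2|\le C(\rho/\sqrt n+\Da)\big\}\ge1-\alpha .
\]
Moreover, for every $\rho_0\ge0$, the test has power at least $1-\alpha$ against all pairs in $\PP$ with $\rho\ge\rho_0+C\Da^{1/2}$.

\noindent(iii) In each setting there is $c>0$ with the following property. For large $n$ there is $\rho_0\ge0$ such that no test of $\rho\le\rho_0$ against $\rho\ge\rho_0+c\Dl^{1/2}$ has both error probabilities at most $\frac14$ over $\PP$.
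\end{theorem}

\begin{remark}
The test uses none of $\theta,\beta,L,A$. With $\rho_0=0$ it is an ordinary two-sample test. Its separation over $\PP_{\theta,\beta}$ is polynomially smaller than \eqref{eq:HSL} when $\theta<\frac12-\frac1{2\beta}$.
\end{remark}

\subsection{Smooth divergences}\label{sec:smooth}
We now describe the estimator for Theorem~\ref{thm:smooth}. Modify $\varphi$ outside $[-\tau,\tau]$ so that it is smooth on $\R$ with compact support. Fix an integer $J\ge2$ and carry out Steps 1 and 2. Assign each index in $[n]$ independently and uniformly to one of $J+2$ groups $I_*,I_0,\dots,I_J$.

For $a=0,\dots,J$, let $\hat u^a\in\mathrm{Ran}(\Pi)$ be the least squares fit to the labels $(\sigma_i)_{i\in I_a\cap S}$. Let $y^a$ be $\hat u^a$ with its entries clipped to $[-2,2]$. For $i\in S$, let $p_i$ be the Taylor polynomial of degree $J$ of $\varphi$ at $y_i^0$. Let $\mathsf p_i$ be its polar form, the symmetric function of $J$ variables that is affine in each and satisfies $\mathsf p_i(t,\dots,t)=p_i(t)$. Define
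\begin{align*}
F_i&=\sum_{a=1}^J\mathsf p_i(y_i^1,\dots,y_i^{a-1},\sigma_i,y_i^{a+1},\dots,y_i^J)-(J-1)\,\mathsf p_i(y_i^1,\dots,y_i^J),\\
\hat D&=\frac{J+2}n\sum_{i\in I_*\cap S}F_i .
\end{align*}
We set $\hat D=0$ if one of the fits is not unique. The combination $F_i$ cancels, in conditional mean, every term that is linear in the errors of $y^1,\dots,y^J$.

\section{Discussion}
Under a source condition with unrestricted pooled distribution, the worst-case eigenvalues of the kernel determine the difficulty of estimating the Le Cam distance, up to logarithms. For bounded likelihood ratios they also determine the polynomial rate for smooth divergences.

Some questions remain open. (i) In the low-smoothness cases our bounds differ by the replacement of $n$ with $n\log n$. We have not determined the exact logarithmic factor. (ii) Theorem~\ref{thm:smooth} loses $n^\delta$, and so does not decide root-$n$ estimability at the thresholds themselves. It does not cover total variation or unbounded likelihood ratios. (iii) The lower bounds use finitely supported distributions. Further restrictions on $R$, such as a density bounded above and below or uniformly bounded eigenfunctions, may allow faster rates.

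\section{Proofs}
The lemmas used below are proved in Appendix~\ref{app}. Call two families of pairs \emph{indistinguishable} if no test has error probability at most $\frac14$ on both. If the values of $\Psi$ on one such subfamily of $\PP$ exceed those on the other by at least $g$, then $r_n(\Psi;\PP)\ge g/2$, since a better estimator could be thresholded. Call a pair \emph{$t$-symmetric} if $u\in\{0,t,-t\}$ and $R(u=t)=R(u=-t)$. Call points $x_1,\dots,x_k$ \emph{$w$-separated} if
\[
\Big\|\sum_ic_ik_{x_i}\Big\|_\h^2\ge w\sum_ic_i^2\quad\text{whenever}\quad\sum_ic_i=0 .
\]

\subsection{Proof of Theorems~\ref{thm:every}, \ref{thm:poly} and \ref{thm:class}}\label{sec:pf}
\underline{\emph{Upper bounds.}} Take $\eta=1/12$ and $\lambda=\lambda_*$ from Lemma~\ref{lem:tune}. Apply Theorem~\ref{thm:oracle} with $t=4$, Markov's inequality to $b+m+\sqrt{1+d}$, and Chebyshev's inequality to $U_n$. With probability at least $\frac34$,
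\[
\varepsilon:=|\hat\rho_\lambda^2-\rho^2|\lesssim\rho/\sqrt n+\Du .
\]
As $\rho\le1$, this bounds $r_n(\rho^2;\PP)$. The square root of the positive part of $\hat\rho^2_\lambda$ is within $\min\{\sqrt\varepsilon,\varepsilon/\rho\}$ of $\rho$. This is $O(\Du^{1/2})$, because $\Du\ge1/n$.

\noindent\underline{\emph{Lower bounds.}} Fix $\tau_0\in(0,1)$. We prove the following in each setting, for large $n$.
\begin{quote}
(LB) There are $\rho_0\ge0$, $t\in(0,\tau_0]$ and two indistinguishable families of $t$-symmetric pairs in $\PP$, with $\rho\le\rho_0$ on the first and $\rho\ge\rho_0+c\Dl^{1/2}$ on the second.
\end{quote}
This gives both $\Dl$ terms in \eqref{eq:main}.

\emph{First setting.} Let $C_1$ be a large constant. Any two points with different features $k_x$ are $w$-separated for some $w>0$. So if $n\Delta_n\le C_1$, Lemma~\ref{lem:signs} with $q=1$ and $t^2\asymp1/n$ gives (LB). Otherwise let $k$ attain the maximum in \eqref{eq:Delta}. Then $k\ge n\Delta_n>C_1$, and Lemma~\ref{lem:sep}(ii) provides $\lfloor k/4\rfloor$ points that are $w$-separated with $w=k\Lambda_k/8$.

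If $\Delta_n=\frac{\sqrt k}n\wedge\Lambda_k^{2\theta}$, apply Lemma~\ref{lem:signs} with $q=\lfloor k/8\rfloor$ and $t^2=c\Delta_n$.

If $\Delta_n=\frac kn\wedge(k\Lambda_k/n)^{2\theta}$, then $C_1/n<\Delta_n\le(\kappa/n)^{2\theta}$, which forces $\theta<\frac12$. Take $q=\lfloor cn\Delta_n\rfloor$ in Lemma~\ref{lem:moments}, so that $\mu\asymp1/(n\log q)$ there. Then
\[
q\mu\asymp\frac{c\Delta_n}{\log q},\qquad(w\mu)^{2\theta}\gtrsim\frac{\Delta_n}{(\log q)^{2\theta}} .
\]
The lemma applies if we choose first $c$ small and then $C_1$ large. It gives (LB), since $q\le n$.

\emph{Second setting.} By Lemma~\ref{lem:sep}(ii), for every $q$ there are $2q+1$ points that are $w$-separated with $w\asymp q^{1-\beta}$. If $\theta\ge\frac14$, apply Lemma~\ref{lem:signs} with $q=\lceil n^{2(1-\gamma_0)}\rceil$ and $t^2=cn^{-\gamma_0}$. Its condition holds because $\sqrt q/n\asymp q^{-2\theta\beta}\asymp n^{-\gamma_0}$.

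If $\theta<\frac14$, put $\bar n=n\log n$ and take $q=\lfloor c\bar n^{1-\gamma}\rfloor$ in Lemma~\ref{lem:moments}. Then $\mu\asymp1/\bar n$ and $q\mu\asymp c\bar n^{-\gamma}$, while
\[
(w\mu)^{2\theta}\gtrsim\bar n^{-2\theta(1+(\beta-1)(1-\gamma))}=\bar n^{-\gamma}.
\]
So the lemma applies for small $c$.

\emph{Third setting.} For $w\le1$, the points $\sqrt w\,e_0,\sqrt w\,e_1,\dots$ of the unit ball of $\ell^2$ are $w$-separated. If $\theta\ge\frac12-\frac1{4\beta}$, apply Lemma~\ref{lem:signs} with $q=\lceil n^{2(1-\gamma_0)}\rceil$, $t^2=cn^{-\gamma_0}$ and $w=(1\wedge A)(2q)^{1-\beta}$. The uniform distribution on $2q$ of these points has fewer than $2q$ nonzero eigenvalues, each at most $w/(2q)$. Hence the pairs lie in $\PP_{\theta,\beta}$.

In the other two cases $\gamma=\max\{2\theta,\frac{2\theta\beta}{2\theta\beta+1}\}$. Use Lemma~\ref{lem:moments} with $q=\lfloor c\bar n^{1-\gamma}\rfloor$ and $w=1\wedge\frac{A(2q)^{-\beta}}{2\mu}$. It applies for small $c$, because
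\[
(w\mu)^{2\theta}\gtrsim\bar n^{-2\theta}\wedge\bar n^{-2\theta\beta(1-\gamma)}\ge\bar n^{-\gamma}.
\]
Each resulting $R$ has mass at most $2q\mu$ outside one point. So $\Sigma$ has trace at most $4wq\mu$ and rank at most $2q$. For $j\le2q$ this gives $\lambda_j(R)\le2w\mu(2q/j)\le2w\mu(2q/j)^\beta\le Aj^{-\beta}$. This proves (LB).

\emph{The term $n^{-1/2}$.} Let $R$ be uniform on two points with different features, chosen in the third setting so that $\lambda_1(R)\le A$. Let $u=(t,-t)$. By Lemma~\ref{lem:sep}(i), the pair lies in $\PP$ for $0\le t\le t_0$, where $t_0\le\tau_0$ is a positive constant. The sample distributions for $t=t_0$ and $t=t_0-c/\sqrt n$ have Kullback--Leibler divergence $O(c^2)$. By Pinsker's inequality they are indistinguishable for small $c$. Their values of $\rho^2=t^2$ differ by order $n^{-1/2}$.\qed

\subsection{Proof of Corollary~\ref{cor:rootn}}
By \eqref{eq:main}, the rate is $O(n^{-1/2})$ if $\gamma\ge\frac12$, and the lower bound excludes this if $\gamma<\frac12$. Solving $\gamma\ge\frac12$ in Theorems~\ref{thm:poly} and~\ref{thm:class} gives the two conditions.\qed

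\subsection{Proof of Theorem~\ref{thm:smooth}}
\underline{\emph{Lower bound.}} Choose $\tau_0\le\tau$ so that $\varphi''\ge\varphi''(0)/2$ on $[-\tau_0,\tau_0]$. A $t$-symmetric pair with $t\le\tau_0$ satisfies
\[
D_\varphi=\varphi(0)+c_t\rho^2,\qquad c_t=\frac{\varphi(t)+\varphi(-t)-2\varphi(0)}{2t^2}\ge\frac{\varphi''(0)}4 .
\]
So (LB) gives the term $\Dl$. In the two-point construction of Section~\ref{sec:pf}, $D_\varphi=\frac12(\varphi(t)+\varphi(-t))$ has a positive derivative at $t_0$. This gives the term $n^{-1/2}$.

\noindent\underline{\emph{Upper bound.}} Take $\eta=n^{-\delta'}$ with $0<\delta'\le\frac12$, and $J=\lceil2/\delta'\rceil$, so that $\eta^{(J+1)/2}\le1/n$. We show that
\begin{equation}\label{eq:Dhat}
\E|\hat D-D_\varphi|\lesssim n^{-1/2}+n^{-1}\E\big[b+m+\sqrt{1+d}\big].
\end{equation}
Lemma~\ref{lem:tune} with $\lambda=\lambda_*$ and $\delta'$ small, followed by Markov's inequality, then completes the proof.

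\emph{The fits.} If $S=\emptyset$, then $m=n$ and the error is covered by \eqref{eq:Dhat}. Otherwise write $\Pi=OO^\top$, where $O$ has orthonormal columns and rows $O_i^\top$. By \eqref{eq:lev}, $\|O_i\|^2\le3\eta$. Let $A_a=\sum_{i\in I_a\cap S}O_iO_i^\top$. Its mean over the random grouping is $I/(J+2)$.

We use the matrix Chernoff bound \citep{Tropp}: a sum of independent positive semidefinite $r\times r$ matrices of norm at most $h$, with mean $\pi I$, dominates $\frac\pi2I$ with probability at least $1-re^{-\pi/(8h)}$. Thus $A_a\succeq I/(2J+4)$ for all $a$, except with probability $O(ne^{-cn^{\delta'}})$. Since $\hat D$ is bounded, this exception is negligible. We condition on the points and on such a grouping.

Now $\hat u^a=B_a\sigma_S$, where $B_az=OA_a^{-1}\sum_{i\in I_a\cap S}O_iz_i$. We have $\|B_a\|\lesssim1$ and $B_a\Pi=\Pi$, and row $i$ of $B_a$ has squared norm $O_i^\top A_a^{-1}O_i\lesssim\Pi_{ii}$. Therefore
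\[
\hat u^a-\bu_S=(B_a-I)\Pi^\perp\bu_S+\zeta^a,\qquad\zeta^a:=B_a\xi_S,
\]
and the first term has squared norm $O(b)$. Also $\E\|\zeta^a\|^2\lesssim1+d$. By Hoeffding's inequality, $\E|\zeta_i^a|^{J+1}\lesssim\eta^{(J+1)/2}\le1/n$.

Write $e^a=y^a-\bu_S=\zeta^a+\chi^a$, so that $|e_i^a|\le3$. Clipping is $1$-Lipschitz. It moves $u_i+\zeta_i^a$ by at most $|\zeta_i^a|$, and not at all when $|\zeta^a_i|\le1$. Hence
\[
|\chi_i^a|\le|((B_a-I)\Pi^\perp\bu_S)_i|+|\zeta_i^a|\,1\{|\zeta_i^a|>1\},
\]
which gives
\begin{equation}\label{eq:chi}
\E\|\chi^a\|^2\lesssim1+b,\qquad\E\|e^a\|^2\lesssim1+b+d .
\end{equation}
The vectors $\zeta^a,\chi^a,e^a$ depend only on the labels in $I_a$.

\emph{The expansion.} For $E\subseteq[J]$, put $e_i^E=\prod_{a\in E}e_i^a$. Then $\mathsf p_i(y_i^1,\dots,y_i^J)=\sum_Ec_{i,|E|}\,e_i^E$, where $c_{i,j}=\frac{(J-j)!}{J!}p_i^{(j)}(u_i)$. These coefficients are bounded and depend only on the labels in $I_0$. Replacing $y_i^a$ by $\sigma_i$ replaces $e_i^a$ by $\xi_i$. Summing over $a$, we obtain
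\[
F_i=p_i(u_i)+\sum_{|E|\ge2}(1-|E|)\,c_{i,|E|}\,e_i^E+\xi_i\sum_{|E|<J}(J-|E|)\,c_{i,|E|+1}\,e_i^E .
\]
We sum each of the three terms over $i\in I_*\cap S$.

For the first term, Taylor's theorem and $|e_i^0|\le3$ give
\[
|p_i(u_i)-\varphi(u_i)|\lesssim|e_i^0|^{J+1}\lesssim|\chi_i^0|^2+|\zeta_i^0|^{J+1}.
\]
The sum of these errors has expectation $O(1+b)$.

For the second term, fix $E$ and distinct $a,a'\in E$. Its contribution is $\sum_ig_ie_i^ae_i^{a'}$, where $g$ is bounded and independent of the labels in $I_a\cup I_{a'}$. Write
\[
e_i^ae_i^{a'}=\chi_i^a\chi_i^{a'}+\zeta_i^ae_i^{a'}+\chi_i^a\zeta_i^{a'}.
\]
By \eqref{eq:chi}, the first product contributes $O(1+b)$ in expected absolute value. If a vector $z$ is independent of the labels in $I_a$, then $\E\langle z,\zeta^a\rangle^2\le\E\|B_a^\top z\|^2\lesssim\E\|z\|^2$, and likewise for $a'$. So the other two products contribute $O(\sqrt{1+b+d})$.

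In the third term, the factor multiplying $\xi_i$ is bounded and independent of the labels in $I_*$. Its sum has second moment $O(n)$.

Finally, $\frac{J+2}n\sum_{i\in I_*\cap S}\varphi(u_i)$ is within $O(m/n)$ of $\frac{J+2}n\sum_{i\le n}1\{i\in I_*\}\varphi(u_i)$. Unconditionally, the latter is an average of bounded i.i.d.\ variables with mean $D_\varphi$. Collecting the bounds proves \eqref{eq:Dhat}.\qed

\subsection{Proof of Theorem~\ref{thm:oracle}}
Condition on the points and put $V=I-W$. This matrix is the identity on the coordinates outside $S$ and equals $\Pi^\perp(I+\mathrm{diag}(\nu))\Pi^\perp$ on $\R^S$. By Lemma~\ref{lem:weights}, $0\preceq V\preceq\frac53I$ and $\bu^\top V\bu\le m+\frac53b$. Substituting $\sigma=\bu+\xi$ gives
\[
n(\hat\rho^2_\lambda-U_n)=-\bu^\top V\bu-2\xi^\top V\bu+\xi^\top W\xi .
\]
By Hoeffding's lemma and $\|V\bu\|^2\le\frac53\bu^\top V\bu$,
\[
\E\exp\big(\tfrac14(\pm2\xi^\top V\bu-\bu^\top V\bu)\big)\le\exp\big(\tfrac18\|V\bu\|^2-\tfrac14\bu^\top V\bu\big)\le1 .
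\]
So $|2\xi^\top V\bu|\le\bu^\top V\bu+4t$ with probability at least $1-2e^{-t}$.

Since $W$ has zero diagonal, $\E\,\xi^\top W\xi=0$. For independent centered variables bounded by $2$, the Hanson--Wright inequality \citep{Rudelson} gives $|\xi^\top W\xi|\le C(\|W\|_F\sqrt t+\|W\|t)$ with probability at least $1-2e^{-t}$, where $C$ is absolute. The bounds on $W$ in Lemma~\ref{lem:weights} finish the proof.\qed

\subsection{Proof of Corollary~\ref{cor:clt}}
By Lemma~\ref{lem:trim}, $m=0$ and $\E d\le2\sum_j\log(1+n\lambda_j(R)/(48\kappa))$. This is $o(n)$ by dominated convergence. By Lemma~\ref{lem:bias}, $\E b=o(\sqrt n)$. Theorem~\ref{thm:oracle}, for each fixed $t$, now gives $\sqrt n(\hat\rho_\lambda^2-U_n)\to0$ in probability. The central limit theorem and \eqref{eq:U} give the claim.\qed

\subsection{Proof of Theorem~\ref{thm:adapt}}
Since $\sum_j4e^{-t_j}\le\alpha/2$, the conclusion of Theorem~\ref{thm:oracle} holds for all $(\lambda^{(j)},t_j)$ on an event $\Omega$ of probability at least $1-\alpha/2$. On $\Omega$ we have $\tilde\rho^2\le U_n$.

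\emph{(i)} By \eqref{eq:U} and Chebyshev's inequality, $U_n>\rho^2+\rho\sqrt{8/(\alpha n)}$ has probability at most $\alpha/2$. This proves the level.

\emph{(ii)} Let $\lambda'=\max\{\lambda_*,\Da^{1/(2\theta)}\}$, with $\lambda_*$ from Lemma~\ref{lem:tune}. Then $(\lambda')^{2\theta}\asymp\Da$, and $1/n\le\Da\to0$. So some $\lambda^{(j)}$ with $j\lesssim\log n$ lies in $[\lambda',2\lambda']$, and $t_j\lesssim\log\log n$. At this value, Lemma~\ref{lem:tune} gives $\E(b+m)/n\lesssim\Da$.

The expected penalty is $O(\Delta_n\log\log n)$ in the first setting. In the other two it is $O(\Da^{-1/(4\theta\beta)}\sqrt{t_j}/n+t_j/n)$. Both bounds are $O(\Da)$. We apply Markov's and Chebyshev's inequalities, each at level $\alpha/4$, and obtain the bound on $|\tilde\rho^2-\rho^2|$.

If $\rho\ge\rho_0+C'\Da^{1/2}$ with $C'\ge1$, then $\rho\ge\Da^{1/2}\ge n^{-1/2}$. On the same event, $\tilde\rho^2-\rho_0^2\ge(C'-2C)\rho\,\Da^{1/2}$. The test therefore rejects if $C'$ is large.

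\emph{(iii)} This is (LB) in Section~\ref{sec:pf}.\qed

\appendix
\section{Technical results}\label{app}
For nonempty $S\subseteq[n]$, let $G_S=\sum_{i\in S}v_i\otimes v_i$, with the $v_i$ centered within $S$. This operator has the same nonzero eigenvalues as $\bar K_S$. Since $G_S/|S|$ is the covariance operator of an empirical distribution, the $j$th eigenvalue of $G_S$ is at most $|S|\Lambda_j$.

\begin{lemma}[Trimming]\label{lem:trim}
Let $m'$ be the number of deletions made by the loop in Step 1, so that $m\le2m'$. Let $\Gamma=\sum_j\log(1+\lambda_j(R)/\lambda)$.

\noindent(i) If $n\lambda\ge4\kappa/\eta$, then $m=0$.

\noindent(ii) $\E m'\le\Gamma/\eta$ and $\E d\le2\Gamma$. If $d\ge1$, then $\Lambda_d>\lambda$.

\noindent(iii) Every integer $l$ with $1\le l\le m'$ satisfies $\eta l\le5\sum_{j\le l}\log\big(1+\frac{l\Lambda_j}{n\lambda}\big)$.
\end{lemma}
\begin{proof}
Put $a=n\lambda$. Then $h_i(S)=\langle v_i,(G_S+aI)^{-1}v_i\rangle\le4\kappa/a$, which gives (i).

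Let $\Phi(S)=\log\det(I+G_S/a)\ge0$ and $s=|S|$. If $s=1$, the leverage is zero and the loop stops. Otherwise $G_{S\setminus\{i\}}=G_S-\frac s{s-1}v_i\otimes v_i$, so
\[
\Phi(S\setminus\{i\})-\Phi(S)=\log\big(1-\tfrac s{s-1}h_i(S)\big).
\]
Each deletion therefore lowers $\Phi$ by at least $\eta$, and $\eta m'\le\Phi([n])$. Since $G_S\preceq G_{[n]}$, the latter has at least $d$ eigenvalues above $a$. Hence $d\log2\le\Phi([n])$, and $\Lambda_d>\lambda$ if $d\ge1$. Concavity of $\log\det$ and $\E G_{[n]}=(n-1)\Sigma$ give $\E\Phi([n])\le\Gamma$. This proves (ii).

For (iii), let $E$ consist of the first $l$ deleted indices. Then
\[
G_{[n]}=G_{[n]\setminus E}+G_E+\tfrac{l(n-l)}n\,z\otimes z,
\]
where $z$ is the difference of the mean features of the two groups. The uniform distribution on $\{x,x'\}$ has eigenvalue $\|k_x-k_{x'}\|^2/4$, so $\|z\|^2\le4\Lambda_1$ by convexity. The map $G\mapsto\log\det(I+G)$ is subadditive on positive operators of finite rank. Thus
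\[
\eta l\le\Phi([n])-\Phi([n]\setminus E)\le\Phi(E)+4\log(1+l\Lambda_1/a).
\]
Finally, $\Phi(E)\le\sum_{j\le l}\log(1+l\Lambda_j/a)$.
\end{proof}

\begin{lemma}[Approximation]\label{lem:bias}
Let $(P,Q)\in\PP_\theta$. If $\theta\le\frac12$, or if $n\lambda\ge4\kappa/\eta$, then $\E b\lesssim n\lambda^{2\theta}+1$.
\end{lemma}
\begin{proof}
Write $\lambda_j=\lambda_j(R)$ and $u=\sum_jc_j\psi_j$, where the $\psi_j$ are orthonormal eigenfunctions of $\T$. Then $\sum_jc_j^2\lambda_j^{-2\theta}\le L^2$. The functions $\phi_j=\id^*\psi_j/\lambda_j$ are orthogonal eigenvectors of $\Sigma$, with $\id\phi_j=\psi_j$ and $\|\phi_j\|_\h^2=1/\lambda_j$. Put $f=\sum_{\lambda_j>2\lambda}c_j\phi_j$, so that $\|u-\id f\|^2_{L^2(R)}\le L^2(2\lambda)^{2\theta}$.

Let $\Theta$ be the spectral projection of $G_S$ for $[0,n\lambda]$. The vector $((\id f)(Z_i))_{i\in S}$ differs from $(\langle f,v_i\rangle)_{i\in S}$ by a constant, which $\Pi^\perp$ annihilates. By the singular value decomposition, its image under $\Pi^\perp$ has squared norm $\langle\Theta f,G_S\Theta f\rangle\le n\lambda\|\Theta f\|^2$. Taking $\Theta=0$ when $S=\emptyset$, we get
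\[
\E b\le2nL^2(2\lambda)^{2\theta}+2n\lambda\,\E\|\Theta f\|_\h^2 .
\]
If $\theta\le\frac12$, then $\|f\|_\h^2\le L^2(2\lambda)^{2\theta-1}$, and we are done.

Otherwise $S=[n]$ by Lemma~\ref{lem:trim}(i). Put $\hat\Sigma=G_{[n]}/n$ and $\tilde k_i=k_{Z_i}-\E k_{Z_i}$. For $g\in\h$,
\[
\hat\Sigma g=\frac1n\sum_i\langle g,\tilde k_i\rangle\tilde k_i-\Big(\frac1n\sum_i\langle g,\tilde k_i\rangle\Big)\frac1n\sum_i\tilde k_i .
\]
As $\|\tilde k_i\|\le2\sqrt\kappa$, this gives $(\E\|(\hat\Sigma-\Sigma)g\|^2)^{1/2}\le4\sqrt{\kappa/n}\,\|\Sigma^{1/2}g\|$. Next, $\|\Theta\hat\Sigma^j\|\le\lambda^j$ and $\|\Sigma^{-j}f\|\le(2\lambda)^{-j}\|f\|$. So the telescoping series
\[
\Theta f=\sum_{j\ge0}\Theta\hat\Sigma^j(\Sigma-\hat\Sigma)\Sigma^{-j-1}f
\]
converges, and $(\E\|\Theta f\|^2)^{1/2}\le8\sqrt{\kappa/n}\,\|\Sigma^{-1/2}f\|$. Since $\lambda_j\le\kappa$,
\[
\|\Sigma^{-1/2}f\|^2=\sum_{\lambda_j>2\lambda}c_j^2\lambda_j^{-2}\lesssim\lambda^{2\theta-2}+1,
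\]
and $f=0$ if $\lambda\ge\kappa$. Thus $n\lambda\,\E\|\Theta f\|^2\lesssim\lambda^{2\theta-1}+1\lesssim n\lambda^{2\theta}+1$.
\end{proof}

\begin{lemma}[Choice of $\lambda$]\label{lem:tune}
In each setting there is a constant $C$ with the following property. For large $n$ and every $\eta\in[2/n,1/12]$, there is $\lambda_*$ with $n^{-1}\lesssim\lambda_*^{2\theta}\lesssim\eta^{-C}\Du$ such that, for all $\lambda\ge\lambda_*$ and $(P,Q)\in\PP$,
\[
\E b\lesssim n\lambda^{2\theta},\qquad\E m\lesssim\eta^{-C}n\Du,\qquad\E\sqrt{1+d}\lesssim n\Du .
\]
More precisely, $\sqrt{1+d}\le2n\Delta_n$ in the first setting, and $\E d\lesssim\lambda^{-1/\beta}$ in the other two.
\end{lemma}
\begin{proof}
Each choice below satisfies the hypothesis of Lemma~\ref{lem:bias}, which bounds $\E b$.

\emph{First setting.} Write $\Delta=\Delta_n$. For large $n$ we have $1/n\le\Delta\le\max\{n^{-1/2},(\kappa/n)^{2\theta}\}<\frac12$. We shall take $\lambda_*\ge\Delta^{1/(2\theta)}$. If $d\ge1$, Lemma~\ref{lem:trim}(ii) then gives $\Lambda_d^{2\theta}>\Delta$, so $\sqrt d\le n\Delta$ by \eqref{eq:Delta}.

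If $\theta>\frac12$, take $\lambda_*=\max\{\Delta^{1/(2\theta)},4\kappa/(\eta n)\}$, so that $m=0$.

If $\theta\le\frac12$, let $k=\lfloor n\Delta\rfloor+1\le2n\Delta\le n$. As $k/n>\Delta$, \eqref{eq:Delta} gives $k\Lambda_k\le n\Delta^{1/(2\theta)}$. Put
\[
l=\lceil C_2k\eta^{-1}\log n\rceil,\qquad\lambda_*=\frac{10\,l}{\eta k}\,\Delta^{1/(2\theta)} .
\]
Then $\lambda_*^{2\theta}\lesssim\eta^{-2}\Delta\log n$. For $\lambda\ge\lambda_*$, the ratio $l\Lambda_j/(n\lambda)$ is at most $\eta/10$ when $j\ge k$, and at most $\kappa n^{1/(2\theta)}$ for all $j$. The right side in Lemma~\ref{lem:trim}(iii) is thus at most $5k\log(1+\kappa n^{1/(2\theta)})+\eta l/2$. This is less than $\eta l$ if $C_2$ is large. Hence $m'<l\lesssim\eta^{-1}n\Delta\log n$.

\emph{Second and third settings.} Take $\lambda_*=4\kappa\eta^{-1}n^{-\gamma/(2\theta)}$. Comparison with an integral gives $\sum_j\log(1+tj^{-\beta})\lesssim t^{1/\beta}$ for all $t>0$. So $\E d\le2\Gamma\lesssim\lambda^{-1/\beta}\lesssim n^{\gamma/(2\theta\beta)}$. The last quantity is at most $n^{2(1-\gamma)}$, because $\gamma\le\gamma_0$.

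If $\gamma\le2\theta$, which includes all $\theta\ge\frac12$, then $n\lambda\ge4\kappa/\eta$ and $m=0$. Suppose $\gamma>2\theta$. In the third setting this means $\gamma=\frac{2\theta\beta}{2\theta\beta+1}$, and then $\E m'\le\Gamma/\eta\lesssim\eta^{-1}n^{1-\gamma}$. In the second setting, Lemma~\ref{lem:trim}(iii) gives $\eta m'\lesssim(m'/(n\lambda))^{1/\beta}$. Therefore
\[
m'\lesssim\eta^{-\frac\beta{\beta-1}}(n\lambda)^{-\frac1{\beta-1}}\lesssim\eta^{-\frac\beta{\beta-1}}n^{1-\gamma},
\]
where we used $\gamma\le\frac{2\theta\beta}{2\theta\beta+1-2\theta}$.
\end{proof}

\begin{lemma}[Weights]\label{lem:weights}
The system in Step 3 has a unique solution, and $\|\nu\|_\infty\le\frac23$. The matrix $W$ has zero diagonal, $\|W\|\le1$ and $\|W\|_F^2\le3(1+d)$.
\end{lemma}
\begin{proof}
Put $a_i=\Pi^\perp_{ii}$, so $a_i\ge\frac34$ by \eqref{eq:lev}. Row $i$ of the nonnegative symmetric matrix $\Pi^\perp\circ\Pi^\perp$ has sum $a_i$ and diagonal entry $a_i^2$. The matrix is therefore diagonally dominant with margin $a_i(2a_i-1)\ge\frac38$. Its inverse has norm at most $\frac83$ on both $\ell^\infty$ and $\ell^2$. So $\|\nu\|_\infty\le\frac23$ and
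\[
\|\nu\|_2^2\le\tfrac{64}9\sum_i\Pi_{ii}^2\le\tfrac{16}9(1+d).
\]
The system says exactly that $W_{ii}=0$. The two terms of $W$ act on orthogonal subspaces, which gives both norm bounds.
\end{proof}

\begin{lemma}[Separated sets]\label{lem:sep}
(i) Suppose $R$ is supported on a finite $w$-separated set, $w>0$, and each of its atoms has mass at least $\mu$. If $\rho\le L(w\mu)^\theta$, then $(P,Q)\in\PP_\theta$.

\noindent(ii) If $k\ge4$ and $\Lambda_k>0$, there are $\lfloor k/4\rfloor$ points that are $(k\Lambda_k/8)$-separated.
\end{lemma}
\begin{proof}
(i) Let the atoms be $x_i$, with masses $R_i$. If $\int g\,dR=0$, then
\[
\langle g,\T g\rangle_{L^2(R)}=\Big\|\sum_ig(x_i)R_ik_{x_i}\Big\|^2_\h\ge w\mu\|g\|_{L^2(R)}^2 .
\]
The mean-zero functions form an invariant subspace of $\T$ that contains $u$. So $\|\T^{-\theta}u\|\le(w\mu)^{-\theta}\rho$.

(ii) We use the following case of \citet[Theorem 2]{Spielman}. If $z_1,\dots,z_s\in\R^k$ satisfy $\sum_iz_iz_i^\top=I$, there is a set $E$ of $\lfloor k/4\rfloor$ indices such that $\|\sum_{i\in E}c_iz_i\|^2\ge\frac k{4s}\sum_{i\in E}c_i^2$ for all $c$.

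Empirical covariance operators converge in Hilbert--Schmidt norm. So there are points $x_1,\dots,x_s$, with centered features $v_i$, such that $G=\sum_iv_i\otimes v_i$ has $k$th eigenvalue at least $s\Lambda_k/2$. Let $z_i$ be obtained by projecting $v_i$ onto the span of $k$ leading eigenvectors of $G$ and applying $G^{-1/2}$. The quoted result applies to these vectors. For $c$ supported on $E$ with $\sum_ic_i=0$,
\[
\Big\|\sum_ic_ik_{x_i}\Big\|^2=\Big\|\sum_ic_iv_i\Big\|^2\ge\frac{s\Lambda_k}2\Big\|\sum_ic_iz_i\Big\|^2\ge\frac{k\Lambda_k}8\sum_ic_i^2 .\qedhere
\]
\end{proof}

\begin{lemma}[Random signs]\label{lem:signs}
There is $c>0$ with the following property. Suppose $2q$ points are $w$-separated, $0<t\le1$ and $t^2\le c\min\{\sqrt q/n,(w/q)^{2\theta}\}$. Then $\PP_\theta$ contains two indistinguishable families of $t$-symmetric pairs, with $\rho=0$ on the first and $\rho=t$ on the second. In both, $R$ is uniform on the given points.
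\end{lemma}
\begin{proof}
The first family is $\{(R,R)\}$. For the second, group the points into $q$ couples and let $u$ equal $(s_it,-s_it)$ on couple $i$, where $s\in\{-1,1\}^q$. Put $dP=(1+u)dR$ and $dQ=(1-u)dR$. Lemma~\ref{lem:sep}(i) gives membership in $\PP_\theta$. Let $s,s'$ be independent and uniform. The $\chi^2$ divergence of the uniform mixture of sample distributions from $R^{N+M}$ satisfies
\[
1+\chi^2=\E\Big(1+\frac{t^2}q\sum_is_is_i'\Big)^{N+M}\le\exp\Big(\frac{(N+M)^2t^4}{2q}\Big)<2
\]
for small $c$. The total variation distance is then below $\frac12$.
\end{proof}

\begin{lemma}[Light atoms]\label{lem:moments}
Fix $\tau_0\in(0,1)$. There are $c,q_0>0$ with the following property. Let $q_0\le q\le n$, $\ell=\lceil2\log q\rceil$ and $\mu=1/(4608N\ell)$. Suppose $2q+1$ points are $w$-separated and $q\mu\le c(w\mu)^{2\theta}$. Put $\rho_0^2=\tau_0^2q\mu/10$. Then $\PP_\theta$ contains two indistinguishable families of $\tau_0$-symmetric pairs, with $\rho\le\rho_0$ on the first and $\rho\ge2\rho_0$ on the second. In both, $R$ is supported on the given points and has mass at most $2q\mu$ outside one of them.
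\end{lemma}
\begin{proof}
\emph{Weights.} Let $\bar\mu=36\ell^2\mu=\ell/(128N)$. Let $y_0<\dots<y_\ell$ be the extremal points of the Chebyshev polynomial of degree $\ell$ on $[\mu,\bar\mu]$, and put $\omega_j=\prod_{i\ne j}\frac{y_i}{y_i-y_j}$. By Lagrange interpolation, $\sum_j\omega_jp(y_j)=p(0)$ whenever $\deg p\le\ell$. In particular,
\begin{equation}\label{eq:mom}
\sum_j\omega_j=1,\qquad\sum_j\omega_jy_j^i=0\quad(1\le i\le\ell).
\end{equation}
The sign of $\omega_j$ is $(-1)^j$. Taking for $p$ the Chebyshev polynomial gives
\[
\sum_j|\omega_j|=\cosh\Big(\ell\log\frac{6\ell+1}{6\ell-1}\Big)\le\cosh\tfrac12<1.13 .
\]
So the positive weights sum to at least $1$, and the negative ones to at least $-0.065$.

\emph{Two priors.} Name the points $x_0$ and $x_i,x_i'$ for $i\in[q]$. Draw $r_1,\dots,r_q$ independently, with $r_i=y_j$ with probability $\mu|\omega_j|/(2y_j)$ and $r_i=0$ otherwise. If $r_i=y_j$, call $i$ positive or negative according to the sign of $\omega_j$. Put
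\[
\tilde R=\delta_{x_0}+\sum_ir_i(\delta_{x_i}+\delta_{x_i'}),\qquad u(x_0)=0,\qquad u(x_i)=-u(x_i')=s_i .
\]
Under the first prior, $s_i$ is uniform on $\{\pm\tau_0\}$ for negative $i$ and is zero otherwise, independently over $i$. Under the second prior, the same holds with positive $i$. Let $P$ and $Q$ be the normalizations of $(1+u)\tilde R$ and $(1-u)\tilde R$. These two measures have the same mass as $\tilde R$, so $R$ is the normalization of $\tilde R$.

The sums of $r_i$ over all, over positive and over negative indices have means at most $0.57q\mu$, at least $0.5q\mu$ and at most $0.033q\mu$, respectively. Their variances are at most $q\mu\bar\mu=36\ell^2(q\mu)^2/q$. By Chebyshev's inequality, with probability tending to one as $q\to\infty$,
\[
\sum_ir_i\le q\mu,\qquad\sum_{i\text{ positive}}r_i\ge0.4\,q\mu,\qquad\sum_{i\text{ negative}}r_i\le0.05\,q\mu .
\]
The two families consist of the pairs arising on this event. There the mass of $\tilde R$ lies in $[1,2]$. This gives $\rho\le\rho_0$ under the first prior and $\rho\ge2\rho_0$ under the second. Also $\rho^2\le2q\mu$, and every atom of $R$ has mass at least $\mu/2$. Lemma~\ref{lem:sep}(i) gives membership in $\PP_\theta$.

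\emph{Indistinguishability.} Suppose first that we observe independent Poisson processes with intensities $2N(1\pm u)\tilde R$. The counts at $x_0$ have the same law under both priors. The blocks of four counts at $\{x_i,x_i'\}$ are independent of them and are i.i.d.\ over $i$.

Put $z_j=8Ny_j\le\ell/16$. Consider a value $\mathbf k$ of a block, with total $k$. Let $k'$ be its total in the two cells of intensity $2Nr_i(1+s_i)$. Its probabilities under the two priors differ by
\[
\frac{g(\mathbf k)}{\mathbf k!}\sum_j\frac{\mu\omega_j}{2y_j}e^{-z_j}\Big(\frac{z_j}4\Big)^k,\qquad g(\mathbf k)=\frac12\sum_{s=\pm\tau_0}(1+s)^{k'}(1-s)^{k-k'}-1 .
\]
We have $g(\mathbf k)=0$ for $k\le1$. By the multinomial theorem, the sum of $|g(\mathbf k)|/\mathbf k!$ over values with total $k$ is at most $2\cdot4^k/k!$. So the $\ell^1$ distance between the two laws of a block is at most
\[
\sum_{k\ge2}\frac1{k!}\Big|\sum_j\frac{\mu\omega_j}{y_j}e^{-z_j}z_j^k\Big|\le1.13\sum_{i\ge\ell+2}\frac{(\ell/8)^i}{i!}\le1.13\sum_{i\ge\ell+2}e^{-i}\le q^{-2}.
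\]
For the first inequality, expand $e^{-z_j}$ and use \eqref{eq:mom} to remove the powers $z_j^i$ with $2\le i\le\ell+1$. The two Poisson mixtures are therefore within total variation distance $1/q$.

Each Poisson process has at least $N$ points with probability tending to one, since $N\ge q$. Given the parameters and the numbers of points, the points taken in random order are i.i.d.\ from $P$ and from $Q$. So any test for sample sizes $N$ and $M$ can be run on the Poisson data. Its two maximal error probabilities must then sum to at least $1-o(1)$ as $q\to\infty$. This exceeds $\frac12$ for $q\ge q_0$.
\end{proof}

\end{document}
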